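# Explicit and Effectively Symmetric Schemes under Commuting Fractional Noise: Exact Rates and Stage Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

Explicit and Effectively Symmetric (EES) schemes are Runge–Kutta methods in which a backward step nearly undoes a forward step. Their existing convergence guarantee for rough drivers involves only the classical order $p$, and for the second-order schemes in use it requires a Hurst index $H>1/3$. We show that the antisymmetric order $m$ also governs the *forward* solve. We consider smooth equations with commuting noise fields, driven by fractional Brownian motion with $H\le1/2$ and discretised on uniform grids. A Runge–Kutta scheme converges on all such equations if and only if $H>\max\{1/(2p+2),\,1/(m+1)\}$, and we find its exact worst-case rate exponent. No explicit $s$-stage scheme converges for $H\le1/(2\lfloor2s/3\rfloor+2)$, even on $\mathrm dy=y\,\mathrm dB$. This barrier is sharp on linear equations for every $s\ge2$. On nonlinear equations, the optimal thresholds for $s=2,\dots,7$ are $\frac14,\frac16,\frac16,\frac16,\frac18,\frac1{10}$. Each is attained by a Williamson $2N$ scheme whose commutator-free lift converges in the same range on every homogeneous space.

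## 1 Introduction

*Reversible solvers* let one differentiate through a stochastic differential equation without storing its trajectory. Shmelev, Thompson and Salvi [18] use the EES schemes of [17] for this purpose. An $\mathrm{EES}(p,m)$ scheme has order $p$, and a step followed by a reversed step returns to the starting point up to order $m$. In [18], these schemes are written in $2N$-storage form, lifted to homogeneous spaces, and applied to rough drivers by replacing the step size with the driver's increment.

The analysis in [18] keeps the two orders apart. The forward rate, taken from Redmann and Riedel [16], is at most $(p+1)\alpha-1$ for an $\alpha$-Hölder driver, and $m$ enters only the reconstruction of the initial state. For fractional Brownian motion (fBm), $\mathrm{EES}(2,5)$ is therefore covered only when $H>1/3$. Rough volatility models, one of the applications in [18], have $H$ as small as $0.1$. This raises the question of how rough a noise these schemes, or any explicit schemes of the same cost, can integrate.

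The answer depends on parity. Expand the local error about the midpoint of a step. Over a fixed time interval, a term of even degree $j$ in the noise accumulates to $h^{jH-1}$, whereas a term of odd degree fluctuates and contributes only $h^{jH-1/2}$. Effective symmetry removes the leading even terms, so conditions introduced for the backward pass also improve the forward pass.

We obtain three results, all for $H\le1/2$ and commuting noise fields, which include any single noise. The drift need not commute with the noise.

1. **Exact rates.** Without drift, the worst-case forward exponent of a Runge–Kutta scheme is $\min\{(p+1)H-\frac12,\ (m+1)H-1\}$ when this is positive. Otherwise the scheme fails to converge on some equation. A drift caps the exponent at $2H$.
2. **A barrier for every stage count.** An explicit $s$-stage scheme needs $H>1/(2\lfloor2s/3\rfloor+2)$, and on linear equations this is best possible.
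3. **Optimal schemes up to seven stages.** We determine the optimal nonlinear thresholds for $s\le7$ and attain them on every homogeneous space. The only explicit three-stage schemes that converge on all these equations for some $H\le1/4$ are the $\mathrm{EES}(2,5)$ schemes. Their threshold $1/6$ cannot be lowered with fewer than six stages.

Section 2 reviews earlier work and fixes the setting. Section 3 states the results, Section 4 compares specific schemes, and Section 5 discusses limitations. The proofs are in the appendices.

## 2 Preliminaries

**Existing results for fractional drivers.** For general multidimensional noise and $H>1/4$, piecewise linear approximation converges at the sharp rate $2H-\frac12$ [10]. For $H\le1/4$ its Lévy area diverges [6], so a structural assumption is needed to reach smaller $H$.

For scalar equations, Gradinaru and Nourdin [11] found the rates of Taylor schemes of every order, and Ueda [19] included a drift. Neuenkirch and Nourdin [14] obtained the exponent $3H-\frac12$ for the implicit trapezoidal rule when $H>1/3$, and for special coefficients when $H>1/6$. Ueda treats this rule for $H>1/4$. The idea that symmetry lowers the critical index comes from the study of Riemann sums by Gradinaru, Nourdin, Russo and Vallois [12]. Cancellation in symmetrically weighted odd variations is studied in [3, 15], and our Lemma A.2 is a moment bound of that type.

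These convergence results concern Taylor schemes, for which $m\le p+1$, or exactly symmetric rules. To our knowledge, neither the dependence on $m$ nor the resulting stage barriers have been established before.

**Equations with commuting noise.** Let $\mathcal M$ be a closed submanifold of $\mathbb R^e$. By Whitney's theorem this includes every homogeneous space. Let $B$ have $d$ independent fBm components of index $H\in(0,\frac12]$. For smooth vector fields $f_i$ and a fixed $y_0$, consider

$$\mathrm dy_t=f_0(y_t)\,\mathrm dt+\sum_{i=1}^d f_i(y_t)\circ\mathrm dB^i_t,\qquad t\in[0,T].\tag{1}$$

**Assumption 2.1.** The fields $f_1,\dots,f_d$ are complete and commute. With
$$\varphi_u=\exp\Big(\sum_{i\ge1}u^if_i\Big),\qquad F(u,z)=D\varphi_u(z)^{-1}f_0(\varphi_u(z)),$$
the ODE $\dot z=F(B_t,z)$, $z_0=y_0$, almost surely has a solution on $[0,T]$.

The solution of (1) is then the Doss–Sussmann solution $y_t=\varphi_{B_t}(z_t)$ [8]. It is the limit of the solutions driven by smooth uniform approximations of $B$.

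**Order and antisymmetric order.** A *scheme* is a smooth map $(x,y)\mapsto\Phi_x(y)\in\mathcal M$, defined near $\{0\}\times\mathcal M$, where $x=(\tau,\Delta)\in\mathbb R\times\mathbb R^d$. When $f_0=0$ we omit $\tau$. The scheme has order at least $p$ and antisymmetric order at least $m$ if

$$\Phi_x=\exp(x\cdot f)+O(|x|^{p+1}),\qquad \Phi_{-x}\circ\Phi_x=\mathrm{id}+O(|x|^{m+1}).\tag{2}$$

By smoothness, these bounds hold locally uniformly with all $y$-derivatives.

As in [16, 18], a Runge–Kutta or commutator-free method defines $\Phi_x$ by one unit step for the field $x\cdot f$. Restricting to rays in $x$ shows that (2) holds with its ODE orders. All methods below are consistent. Their *exact* orders are the largest $p$ and $m\le\infty$ valid for all vector fields. A finite exact $m$ is odd, as one sees from the leading terms of $\Phi_x(\Phi_{-x}\Phi_x)=(\Phi_x\Phi_{-x})\Phi_x$. If the exact $p$ is odd, the leading forward and backward errors add, so $m=p$.

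Put $h=T/N$, $t_n=nh$, $\Delta_n=B_{t_{n+1}}-B_{t_n}$ and $x_n=(h,\Delta_n)$. The forward and backward passes are
$$Y_0=y_0,\quad Y_{n+1}=\Phi_{x_n}(Y_n),\qquad \widehat Y_N=Y_N,\quad \widehat Y_n=\Phi_{-x_n}(\widehat Y_{n+1}).$$

## 3 Convergence Thresholds for Explicit and Effectively Symmetric Schemes

**Exact rates.** Define
$$\eta=\min\{(p+1)H-\tfrac12,\ (m+1)H-1\}.$$

**Theorem 3.1.** *Suppose Assumption 2.1 holds, $\Phi$ satisfies (2) with $p\ge2$ and $m$ finite, and $\eta>0$. Almost surely, both passes are defined for large $N$, and for every $\varepsilon>0$,*
$$\max_n|Y_n-y_{t_n}|=O\big(h^{\min\{\eta,2H\}-\varepsilon}\big),\qquad \max_n|\widehat Y_n-Y_n|=O\big(h^{(m+1)H-1-\varepsilon}\big).$$
*If $f_0=0$, the first bound improves to $O(h^{\eta-\varepsilon})$.*

The proof is in Appendix A. The second bound proves, for commuting noise, the global reconstruction exponents $6H-1$ and $8H-1$ that [18] observes numerically. None of the exponents can be improved for any Runge–Kutta scheme.

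**Theorem 3.2.** *Let $\Phi$ be a Runge–Kutta scheme, explicit or implicit, with exact orders $p$ and $m$. Each of the following holds for some equation with $d=1$ and polynomial vector fields satisfying Assumption 2.1.*

1. *With $f_0=0$, the error $Y_N-y_T$ is not $o(h^{\max\{\eta,0\}})$ in probability.*
2. *If $m<\infty$, then $\widehat Y_0-y_0$ is not $o(h^{(m+1)H-1})$ in probability.*
3. *If $\eta>2H$, then $Y_N-y_T$ is not $o(h^{2H})$ in probability.*

The examples are in Appendix B. The two theorems give a complete criterion.

**Corollary 3.3.** *For $H\le1/2$, a Runge–Kutta scheme converges in probability on every equation satisfying Assumption 2.1 if and only if*
$$H>H_c:=\max\Big\{\frac1{2p+2},\ \frac1{m+1}\Big\}.$$

For even $p$, raising $m$ from its automatic value $p+1$ to $2p+1$ lowers $H_c$ from $1/(p+2)$ to $1/(2p+2)$. Raising it further does not change $H_c$.

**A barrier for $s$ stages.** The two orders compete for the coefficients of the stability polynomial. Solving this trade-off exactly gives the following result.

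**Theorem 3.4.** *Let $H_s=1/(2\lfloor2s/3\rfloor+2)$.*

1. *If $H\le H_s$, no explicit $s$-stage Runge–Kutta scheme converges in probability to the solution of $\mathrm dy=y\circ\mathrm dB$, $y_0=1$.*
2. *For every $s\ge2$, some explicit $s$-stage scheme converges almost surely for all $H\in(H_s,\frac12]$ on every linear equation $f_i(y)=L_iy$ with $L_1,\dots,L_d$ commuting.*

Nonlinear equations impose a further obstruction at five and six stages.

**Proposition 3.5.** *An explicit Runge–Kutta scheme of order at least four needs at least six stages for antisymmetric order seven, and at least seven stages for antisymmetric order nine.*

Both statements are proved in Appendix C. The lower bounds also apply to commutator-free methods, which reduce to Runge–Kutta methods on $\mathbb R^e$.

**$2N$ schemes on homogeneous spaces.** Let a Lie group with Lie algebra $\mathfrak g$ act transitively on $\mathcal M$, and let $\xi:\mathcal M\to\mathfrak g$ generate the vector field. Given nonzero reals $\gamma_1,\dots,\gamma_s$, set $K_0=y$, $V_0=0$ and

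$$\begin{aligned}V_l&=-V_{l-1}+\gamma_lh\,\xi(K_{l-1}), &&1\le l\le s,\\ K_l&=\exp(V_l)\cdot K_{l-1}, &&1\le l<s,\\ \Phi_h(y)&=\exp(V_s/2)\cdot K_{s-1}.\end{aligned}\tag{3}$$

This is Bazavov's lift [2] of the Williamson scheme with $A_1=0$, $A_l=-\gamma_{l-1}/\gamma_l$ for $l>1$, $B_l=\gamma_l$ for $l<s$, and $B_s=\gamma_s/2$. It uses two registers and $s$ exponentials.

We call $\gamma$ a *splitting of order $r$* if, for any two vector fields, following their flows alternately for times $\gamma_1h,\dots,\gamma_sh$ gives the flow of their sum up to $O(h^{r+1})$.

**Proposition 3.6.** *If $\gamma$ is a splitting of order $r$ and $\gamma_l=\gamma_{s+1-l}$, then (3) has order at least $r$ and antisymmetric order at least $2r+1$ on every homogeneous space.*

*Remark.* In Euclidean space, (3) is the known method of splitting on a doubled phase space and averaging. Its near-symmetry is due to McLachlan [13], and Blanes and Escorihuela-Tomàs [4] develop it as a low-storage method. The general relation between $2N$ schemes and their lifts is studied in [20]. Appendix D gives a direct proof on homogeneous spaces.

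**Optimal thresholds.** Let $H^*(s)$ be the least value of $H_c$ among explicit Runge–Kutta schemes with at most $s$ stages.

**Theorem 3.7.** *The optimal thresholds for $2\le s\le7$ are as follows.*

| $s$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Linear equations, $H_s$ | $1/4$ | $1/6$ | $1/6$ | $1/8$ | $1/10$ | $1/10$ |
| All equations under Assumption 2.1, $H^*(s)$ | $1/4$ | $1/6$ | $1/6$ | $1/6$ | $1/8$ | $1/10$ |

*For each such $s$, a scheme (3) with at most $s$ stages converges for all $H\in(H^*(s),\frac12]$, under Assumption 2.1, on every homogeneous space. An explicit three-stage scheme has $H_c<1/4$ if and only if it is an $\mathrm{EES}(2,5)$ scheme.*

*Proof.* Theorem 3.4 gives $H^*(s)\ge H_s$. Since $m=p$ for odd $p$, the inequality $H_c<1/6$ forces $p\ge4$ and $m\ge7$. Likewise, $H_c<1/8$ forces $p\ge4$ and $m\ge9$. Proposition 3.5 now gives the lower bounds for $s=5,6$.

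By Proposition 3.6 and Theorem 3.1, a palindromic splitting of order $r$ yields convergence for $H>1/(2r+2)$. Here $p\ge2$ holds even for $r=1$, because $m\ge3$. We use the following known splittings.

- For $r=1$ and $r=2$, take $\gamma=(1,1)$ and $\gamma=(\frac12,1,\frac12)$.
- For $r=3$, take $\gamma=(a,b,c,c,b,a)$ [1]. Here $b\approx0.91966$ solves $12b^4-24b^2+16b-3=0$, $a=(1-2(1-b)^2)/(4b)$ and $c=1-a-b$.
- For $r=4$, take $\gamma=(\frac w2,w,\frac{1-w}2,1-2w,\frac{1-w}2,w,\frac w2)$ with $w=1/(2-2^{1/3})$ [9].

Finally, $H_c<1/4$ is equivalent to $p\ge2$ and $m\ge5$. With three stages we have $p\le3$, so this forces $p=2$. We also have $m\le5$, because the stability polynomial $R$ makes $R(z)R(-z)$ nonconstant of degree at most six. ∎

## 4 Examples

The table evaluates the results above for driftless equations and $H_c<H\le1/2$. In the last two rows, $(p,m)$ and $\eta$ are guaranteed values, while $H_c$ is exact.

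| Scheme | Stages | $(p,m)$ | $H_c$ | Forward exponent $\eta$ |
|---|---|---|---|---|
| Heun | 2 | $(2,3)$ | $1/4$ | $4H-1$ |
| RK3 | 3 | $(3,3)$ | $1/4$ | $4H-1$ |
| $\mathrm{EES}(2,5)$ | 3 | $(2,5)$ | $1/6$ | $3H-\frac12$ |
| $\mathrm{EES}(2,7)$ | 4 | $(2,7)$ | $1/6$ | $3H-\frac12$ |
| RK4 | 4 | $(4,5)$ | $1/6$ | $6H-1$ |
| (3) with $r=3$ | 6 | $(4,7)$ | $1/8$ | $\min\{5H-\frac12,8H-1\}$ |
| (3) with $r=4$ | 7 | $(4,9)$ | $1/10$ | $5H-\frac12$ |

**Equal cost.** For $1/4<H<1/2$, $\mathrm{EES}(2,5)$ has a strictly better worst-case rate than every three-stage third-order scheme. For $1/6<H\le1/4$, it converges while they can fail. The extra stage of $\mathrm{EES}(2,7)$ improves the reconstruction exponent but leaves the forward exponent unchanged.

**Rough volatility.** The seven-stage scheme covers every $H>0.1$. To guarantee this range through classical order alone takes order eight, and hence eleven stages [5]. At $H=0.1$ itself, every explicit Runge–Kutta scheme with at most seven stages fails on $\mathrm dy=y\circ\mathrm dB$.

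## 5 Conclusions, limitations and future work

Under commuting fractional noise, the order and the antisymmetric order together determine when a Runge–Kutta scheme converges and at what worst-case exponent. This characterises $\mathrm{EES}(2,5)$ without reference to backpropagation, and it shows how much each further stage can achieve, up to seven.

**Limitations.** The upper bounds need smooth vector fields and commuting noise. They are pathwise, with random constants and an arbitrarily small loss in the exponent. The barriers concern a fixed tableau applied to driver increments on a uniform grid. They do not cover adaptive steps or corrections depending explicitly on $h$ and $H$. We report no numerical experiments.

**Future directions.** For $s\ge8$ we prove $H^*(s)\ge H_s$ but do not determine $H^*(s)$. Limit laws for the normalised error of general EES schemes are also left open here.

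## Appendix A. Convergence and Reconstruction

Write $\bar B_n=(B_{t_n}+B_{t_{n+1}})/2$, $\zeta_n=h^{-H}\Delta_n$ and $t_{ab}=t_b-t_a$. Let $\rho(n)=\mathbb E[\zeta^1_0\zeta^1_{|n|}]$. For $H\le1/2$ we have $\rho(0)=1$ and $\sum_{n\ge1}|\rho(n)|\le\frac12$.

### A.1 The midpoint expansion

Define
$$\Theta(u,x,z)=\varphi_{-u-\Delta/2}\circ\Phi_x\circ\varphi_{u-\Delta/2}(z).$$
Then $Z_n=\varphi_{-B_{t_n}}(Y_n)$ satisfies $Z_{n+1}=\Theta(\bar B_n,x_n,Z_n)$. Moreover,

$$\Theta(u,-x,\cdot)\circ\Theta(u,x,\cdot)=\varphi_{-u+\Delta/2}\circ\Phi_{-x}\circ\Phi_x\circ\varphi_{u-\Delta/2}=\mathrm{id}+O(|x|^{m+1}).\tag{4}$$

**Lemma A.1.** *Let $p\ge2$ and $\kappa=\min\{m+1,2p+2\}$. There are smooth coefficients $G_j$ such that, locally uniformly with all $z$-derivatives,*
$$\Theta(u,x,z)=z+\tau F(u,z)+\sum_{\substack{p<j<\kappa\\ j\text{ odd}}}G_j(u,z)[\Delta^{\otimes j}]+O\big(|\Delta|^\kappa+|\tau||\Delta|^2+\tau^2\big).$$

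*Proof.* Put $E_\Delta(z)=\Theta(u,(0,\Delta),z)-z$. Since $\varphi_u\varphi_v=\varphi_{u+v}$, this function and its $z$-derivatives are $O(|\Delta|^{p+1})$. By (4),
$$E_\Delta(z)+E_{-\Delta}(z+E_\Delta(z))=O(|\Delta|^{m+1}).$$
Replacing the second argument by $z$ costs $O(|\Delta|^{2p+2})$. Hence $E_\Delta+E_{-\Delta}=O(|\Delta|^\kappa)$, and the even Taylor coefficients of degree below $\kappa$ vanish.

It remains to compute $\partial_\tau\Theta$ at $\tau=0$. If $\Phi_x$ is replaced by $\exp(x\cdot f)$, then $\Theta$ is the time-one map of $\mathrm dz/\mathrm d\theta=\tau F(u+(\theta-\frac12)\Delta,z)$. Its $\tau$-derivative at zero is
$$\int_0^1F(u+(\theta-\tfrac12)\Delta,z)\,\mathrm d\theta=F(u,z)+O(|\Delta|^2).$$
As $p\ge2$, the replacement changes this derivative by $O(|\Delta|^2)$. ∎

### A.2 Odd variations with midpoint weights

**Lemma A.2.** *Let $P$ be an odd polynomial on $\mathbb R^d$, and let $g$ be smooth with all derivatives of polynomial growth. For even $r$ and $0\le a<b\le N$,*
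$$\mathbb E\Big|\sum_{a\le n<b}g(\bar B_n)P(\zeta_n)\Big|^r\le C(b-a)^{r/2}.$$
*The constant is independent of $N,a,b$ and depends on $g$ only through growth bounds for finitely many derivatives.*

*Proof.* Let $L=b-a$, and let all time indices range over $[a,b)$. With $D(j)=|j+1|^{2H}-|j|^{2H}$, the covariance of fBm gives
$$\alpha(l,n):=\mathbb E[\bar B^1_l\zeta^1_n]=\tfrac12h^H\big(D(n)-\tfrac12D(n-l)-\tfrac12D(n-l-1)\big).$$
We have $|D|\le1$, and $|D|$ sums to at most $2L^{2H}$ over any $L$ consecutive integers. Thus $\sum_n\alpha(l,n)^2\le C(hL)^{2H}\le C$. On the diagonal, $D(0)+D(-1)=0$, so
$$\sum_n|\alpha(n,n)|\le h^HL^{2H}\le T^HL^{1/2}.$$
Setting $K(l,n)=|\rho(n-l)|^{1/2}+|\alpha(l,n)|$, we obtain

$$\sup_l\sum_nK(l,n)^2\le C,\qquad \sum_n|\alpha(n,n)|\le CL^{1/2}.\tag{5}$$

We may assume that $P$ is a Wick monomial of degree $j\ge1$. Gaussian integration by parts writes $\mathbb E\prod_{v=1}^rg(\bar B_{n_v})P(\zeta_{n_v})$ as a finite sum of diagrams. Each vertex $v$ has $j$ legs. A leg either pairs with a leg of another vertex $w$, contributing at most $|\rho(n_v-n_w)|$, or differentiates a factor $g(\bar B_{n_w})$, contributing at most $|\alpha(n_w,n_v)|$. In the second case $w=v$ is allowed. The remaining expectation of derivatives of $g$ is bounded.

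Choose one leg at each vertex $v$, and let $\pi(v)$ be the vertex it reaches. Each $\rho$-edge is chosen at most twice, each $\alpha$-edge at most once, and all edge weights are bounded. The diagram is therefore bounded by
$$C\prod_{\pi(v)\ne v}K(n_{\pi(v)},n_v)\prod_{\pi(v)=v}|\alpha(n_v,n_v)|.$$

The graph of $\pi$ consists of cycles with trees attached. Sum first over the tree vertices, starting at the leaves. By (5) and Cauchy–Schwarz, each costs $CL^{1/2}$. A cycle of length one also costs $CL^{1/2}$. A cycle of length $c\ge2$ costs $\operatorname{tr}K^c\le\|K\|_{\mathrm{HS}}^c\le CL^{c/2}$. The product is $CL^{r/2}$. ∎

### A.3 Stability of the recursion

We use the standard discrete Young estimate, proved by successively removing partition points. If $\mu_{a,a+1}=0$ and $|\mu_{ac}-\mu_{ab}-\mu_{bc}|\le Lt_{ac}^\gamma$ with $\gamma>1$, then

$$|\mu_{ab}|\le C_\gamma Lt_{ab}^\gamma.\tag{6}$$

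The next lemma follows Davie's method [7]. For maps $\Xi_n:\mathbb R^e\to\mathbb R^e$, write $\Xi_{ab}=\sum_{a\le n<b}\Xi_n$.

**Lemma A.3.** *Let $\beta\in(\frac12,1)$ and $K\ge1$. Suppose that*
$$\|\Xi_{ab}\|_{C^2},\ \|\Xi'_{ab}\|_{C^2}\le Kt_{ab}^\beta,\qquad\|\Xi_{ab}-\Xi'_{ab}\|_{C^1}\le\delta t_{ab}^\beta.$$
*Let $v_{n+1}=v_n+\Xi_n(v_n)$ and $v'_{n+1}=v'_n+\Xi'_n(v'_n)$, with $v_0=v'_0$. For $h\le h_0(K,\beta)$, we have $\max_n|v_n-v'_n|\le C(K,\beta,T)\,\delta$.*

*Proof.* Work on a time window of length at most $\theta$. Let $[\cdot]$ and $\|\cdot\|$ be the discrete $\beta$-Hölder seminorm and the supremum norm there. For $\mu_{ab}=v_b-v_a-\Xi_{ab}(v_a)$,
$$\mu_{ac}-\mu_{ab}-\mu_{bc}=\Xi_{bc}(v_b)-\Xi_{bc}(v_a).$$
By (6), $[v]\le K+CK\theta^\beta[v]$. Hence $[v]\le2K$ for small $\theta$, and likewise $[v']\le2K$.

Put $w=v-v'$. The same three-point expression for $\mu-\mu'$ is bounded by $(K[w]+2K^2\|w\|+2K\delta)t_{ac}^{2\beta}$. Thus
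$$[w]\le K\|w\|+\delta+C\theta^\beta\big(K[w]+K^2\|w\|+K\delta\big).$$
Also $\|w\|\le|w_{\rm start}|+\theta^\beta[w]$. For $\theta$ small in terms of $K$ and $\beta$, these give $\|w\|\le2|w_{\rm start}|+\delta$. When $h\le\theta$, at most $2T/\theta+1$ windows cover $[0,T]$, and iteration proves the claim. ∎

### A.4 Proof of Theorem 3.1

**Localisation.** Compose $\Theta-z$, $F$ and $G_j$ with a smooth retraction onto $\mathcal M$, and multiply them by a compactly supported cutoff $\chi(u,z)$. We keep the same notation, and Lemma A.1 now holds uniformly on $\mathbb R^d\times\mathbb R^e$.

Take $\chi$ from a countable exhausting family. Almost surely, one member equals $1$ near $\{(B_t,z_{t'}):t,t'\le T\}$. Once the modified iterates are shown to converge uniformly to $z$, they eventually stay in that region, and by induction they equal the original iterates. It therefore suffices to treat a fixed cutoff.

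**Pathwise bounds.** Let $I_n=\int_{t_n}^{t_{n+1}}(B_t-\bar B_n)\,\mathrm dt$. The integrand is a combination of increments within one cell. For $H<\frac12$, the covariance of $I_n$ and $I_l$ is thus $O(h^{2+2H}(1+|n-l|)^{2H-2})$. For $H=\frac12$, distinct cells are independent. In both cases $\sum_{a\le n<b}I_n$ is Gaussian with variance $O(h^{2+2H}(b-a))$.

Apply Lemma A.2 to the $z$-derivatives of $G_j$ of order at most three, integrate in $z$, and use the embedding $W^{3,r}\subset C^2$ for $r>e$. Now take $r$ large, and use Markov's inequality, a union bound over $(a,b)$ and Borel–Cantelli. Almost surely, for every $\varepsilon>0$ and all $N,a,b$,

$$\Big\|\sum_{a\le n<b}G_j(\bar B_n,\cdot)[\Delta_n^{\otimes j}]\Big\|_{C^2}\le Ch^{jH-\varepsilon}(b-a)^{1/2},\qquad\Big|\sum_{a\le n<b}I_n\Big|\le Ch^{1+H-\varepsilon}(b-a)^{1/2}.\tag{7}$$

From here on $C$ is random but independent of $N$. We also use that $B$ is $(H-\varepsilon)$-Hölder. Fix $\varepsilon$ small and put $\beta=\frac12+\varepsilon$.

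**The forward pass.** Let $\Xi_n(z)=\Theta(\bar B_n,x_n,z)-z$. Let $\Xi'_n(z)$ be the increment of the flow of $\dot z=F(B_t,z)$ over $[t_n,t_{n+1}]$. Taylor expansion gives, in $C^2$,
$$\Xi'_n=hF(\bar B_n,\cdot)+w_nI_n+O(h^{1+2H-2\varepsilon}),\qquad w_n=\partial_uF(\bar B_n,\cdot).$$

By (7), $|\sum_{a\le n<b}I_n|\le Ch^{2H-3\varepsilon}t_{ab}^{1-H+2\varepsilon}$. Also $\|w_b-w_a\|_{C^2}\le Ct_{ab}^{H-\varepsilon}$. Applying (6) to $\mu_{ab}=\sum_{a\le n<b}(w_n-w_a)I_n$ with $\gamma=1+\varepsilon$ yields
$$\Big\|\sum_{a\le n<b}w_nI_n\Big\|_{C^2}\le Ch^{2H-3\varepsilon}t_{ab}^\beta.$$

In Lemma A.1, the odd terms sum to at most $Ch^{(p+1)H-1/2-2\varepsilon}t_{ab}^\beta$, by (7). The remainders sum to at most $C(h^{\kappa(H-\varepsilon)-1}+h^{2H-2\varepsilon})t_{ab}$. Since $(2p+2)H-1\ge2\eta>\eta$, we have $\kappa H-1\ge\eta$. For a constant $c$ depending only on $\kappa$, it follows that
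$$\|\Xi_{ab}-\Xi'_{ab}\|_{C^2}\le Ch^{\min\{\eta,2H\}-c\varepsilon}t_{ab}^\beta,\qquad\|\Xi'_{ab}\|_{C^2}\le Ct_{ab}.$$

Lemma A.3 bounds $Z_n-z_{t_n}$, and the locally Lipschitz maps $\varphi_{B_{t_n}}$ transfer the bound to $Y_n-y_{t_n}$. If $f_0=0$, all terms responsible for the exponent $2H$ are absent.

**The backward pass.** Put $\widehat\Xi_n(z)=\Theta(\bar B_n,-x_n,z)-z$. Lemma A.1 and (7) again give $\|\widehat\Xi_{ab}\|_{C^2}\le Ct_{ab}^\beta$. The points $\widehat Z_n=\varphi_{-B_{t_n}}(\widehat Y_n)$ and $Z_n$ satisfy
$$\widehat Z_n=\widehat Z_{n+1}+\widehat\Xi_n(\widehat Z_{n+1}),\qquad Z_n=Z_{n+1}+\widehat\Xi_n(Z_{n+1})+r_n,$$
where $|r_n|\le Ch^{(m+1)(H-\varepsilon)}$ by (4). Apply Lemma A.3 in reversed time to $\widehat\Xi_n$ and $\widehat\Xi_n+r_n$, with $\delta=Ch^{(m+1)(H-\varepsilon)-1}$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## Appendix B. Sharpness of the Rates

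Let $d=1$ and $S_j=\sum_{n<N}\Delta_n^j$. Then

$$\mathbb ES_j=c_jh^{jH-1}\quad(j\text{ even}),\qquad \|S_j\|_{L^2}\asymp h^{jH-1/2}\quad(j\ge3\text{ odd}),\tag{8}$$

with $c_j>0$. For odd $j$, the upper bound is Lemma A.2. The lower bound follows by projecting onto the $j$-th Wiener chaos, where the variance is
$$j!\,h^{2jH}\sum_{n,l}\rho(n-l)^j\ge j!\,h^{2jH}N(1-2^{1-j}).$$

By hypercontractivity and the Paley–Zygmund inequality, a polynomial $S$ of bounded degree in Gaussian variables satisfies

$$\mathbb P\big(|S|\ge\tfrac12\|S\|_{L^2}\big)\ge c>0.\tag{9}$$

We use Butcher's triangular systems [5]. For a rooted tree $\mathfrak t$, take one coordinate for each vertex $v$ and set $f^v(y)=\prod_{w\text{ child of }v}y^w$. This field is complete. Give $y^v$ a weight equal to the size of the subtree at $v$. The $v$-component of an elementary differential of order $j$ then has weight $\operatorname{wt}(v)-j$.

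Elementary differentials of order above $|\mathfrak t|$ therefore vanish. Those of order $|\mathfrak t|$ are constant multiples of the root direction $\mathbf e$, and only that of $\mathfrak t$ is nonzero. Translation by $\mathbf e$ commutes with the flow and with the scheme.

### Proof of Theorem 3.2

*Part 2.* Choose $\mathfrak t$ with $m+1$ vertices on which the B-series of $\Phi_{-\Delta}\circ\Phi_\Delta$ has a nonzero coefficient. For its triangular system,

$$\Phi_{-\Delta}\circ\Phi_\Delta(y)=y+c\Delta^{m+1}\mathbf e,\qquad c\ne0.\tag{10}$$

Hence $\widehat Y_0-y_0=cS_{m+1}\mathbf e$, and (8) and (9) apply.

*Part 1.* Put $\eta_1=(p+1)H-\frac12$ and $\eta_2=(m+1)H-1$.

Suppose first that $\eta_1\le\max\{\eta_2,0\}$, so that $\eta_1\le\max\{\eta,0\}$. Choose a tree with $p+1$ vertices whose order condition fails. Then $\Phi_\Delta=\varphi_\Delta+c\Delta^{p+1}\mathbf e$ with $c\ne0$, and $Y_N-y_T=cS_{p+1}\mathbf e$. For either parity of $p$, (8) bounds its $L^2$ norm below by $c'h^{\eta_1}$. Apply (9).

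Suppose instead that $\eta_1>\max\{\eta_2,0\}$. Then $m+1<2p+2$, since otherwise $\eta_2\ge2\eta_1$. For the system in (10), expand exactly
$$\Theta(u,\Delta,z)=z+\sum_{j=p+1}^{m+1}\Delta^jG_j(u,z).$$
When $u$ is given weight one, the polynomial $G_j^v$ has weight $\operatorname{wt}(v)-j<p+1$. It thus involves only coordinates of weight below $p+1$, and $\Theta$ leaves those coordinates fixed.

Successive corrections therefore add. By (4) and (10), $G_j=0$ for even $j<m+1$, and $G_{m+1}=c\mathbf e/2$. Consequently
$$Z_N-y_0=\tfrac c2S_{m+1}\mathbf e+\sum_{j\text{ odd}}\sum_{n<N}G_j(\bar B_n,y_0)\Delta_n^j.$$
By Lemma A.2, the last term is $O(h^{\eta_1})=o(h^{\eta_2})$ in $L^2$. By (8) and (9), $Z_N-y_0$ is not $o(h^{\max\{\eta_2,0\}})$ in probability. Since $\varphi_{-B_T}$ is locally Lipschitz, neither is $Y_N-y_T$.

*Part 3.* The inequality $\eta>2H$ forces $p\ge3$. Take $\mathrm du=\mathrm dB$ and $\mathrm dv=u^2\,\mathrm dt$, starting from zero. By the third-order conditions, the numerical increment of $v$ is
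$$h\sum_ib_i(B_{t_n}+c_i\Delta_n)^2=\tfrac h2\big(B_{t_n}^2+B_{t_{n+1}}^2\big)-\tfrac h6\Delta_n^2.$$
Since $t^{2H}$ is concave, the terminal error has mean at most $-Th^{2H}/6$. It lies in the sum of the Wiener chaoses of order at most two, where (9) also holds. ∎

## Appendix C. Stage Barriers

### C.1 The stability polynomial

**Lemma C.1.** *Let $1\le k\le l\le2k$. The least degree of a real polynomial satisfying*
$$R(z)=e^z+O(z^{2k+1}),\qquad R(z)R(-z)=1+O(z^{2l+2})$$
*is $k+l$, and the polynomial of that degree is unique.*

*Proof.* For $R=\sum_ir_iz^i$, define $Q(u)=\sum_i(-1)^ii!\,r_i\binom ui$. The map $R\mapsto Q$ is a degree-preserving bijection, and
$$e^{-z}R(z)=\sum_{n\ge0}Q(n)\frac{(-z)^n}{n!}=:1+E(z).$$
The first condition says that $Q(0)=1$ and $Q(1)=\dots=Q(2k)=0$. Given this,
$$R(z)R(-z)=1+E(z)+E(-z)+O(z^{4k+2}).$$
As $l\le2k$, the second condition then says that $Q$ also vanishes at $2k+2,2k+4,\dots,2l$. The conditions thus prescribe $k+l$ distinct zeros of $Q$ and the value $Q(0)=1$. ∎

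**Proof of Theorem 3.4.** Let $L=\lfloor2s/3\rfloor$.

For part 1, let $R$ be the stability polynomial and write $\log R(z)-z=\sum_{j\ge2}\ell_jz^j$. Fix an integer $J>1/H$. Almost surely,
$$\log Y_N-B_T=\sum_{j=2}^J\ell_jS_j+o(1).$$
If the scheme converges, the sum tends to zero in probability, and so in $L^2$ by (9). Its even and odd parts are orthogonal, so each tends to zero.

Apply (8) to the lowest nonzero term of each part. Since $H\le1/(2L+2)$, we must have $\ell_j=0$ for all even $j\le2L+2$ and all odd $j\le L+1$. Lemma C.1 then applies with $l=L+1$ and $k=\lceil(L+1)/2\rceil$. It gives $s\ge\deg R\ge\frac32(L+1)>s$, a contradiction.

For part 2, take $l=L$ and $k=\lceil L/2\rceil$. Lemma C.1 provides $R=\sum_jr_jz^j$ of degree $\lceil3L/2\rceil\le s$. It is the stability polynomial of the tableau with $a_{i+1,i}=1$, all other $a_{ij}=0$, and $b_j=r_j-r_{j+1}$. On linear equations, $\Phi_x=R(\tau L_0+\sum_i\Delta^iL_i)$ satisfies (2) with $p=2k$ and $m=2L+1$. Thus $\eta>0$ for $H>H_s$, and Theorem 3.1 applies. ∎

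### C.2 Proof of Proposition 3.5

Let $(A,b,c)$ have order at least four and antisymmetric order at least $2l+1$, where $l\in\{3,4\}$. Lemma C.1 gives $s\ge\deg R\ge l+2$. Suppose that $s=l+2$. Then the leading coefficient $b_sa_{s,s-1}\cdots a_{21}$ of $R$ is nonzero.

Treat $b$ as a row vector, and define
$$\widehat A=A-\tfrac12\mathbf 1b,\qquad \nu=\widehat A\mathbf 1=c-\tfrac12\mathbf 1,\qquad\Lambda=\operatorname{diag}(\nu).$$
The polynomial $\det(I-z\widehat A)=(1+R(z))/2$ has degree $s$, so $\widehat A$ is invertible.

**Symmetry conditions.** About $\mu=(y_0+y_1)/2$, a step reads
$$y_1-y_0=\Gamma_h(\mu):=h\sum_ib_if(K_i),\qquad K_i=\mu+h\sum_j\widehat a_{ij}f(K_j).$$
The antisymmetric order gives $\Gamma_h+\Gamma_{-h}=O(h^{2l+2})$. The elementary weights of $(\widehat A,b)$ therefore vanish on trees of even order at most $2l$. In particular,

$$b\,w\,\mathbf 1=0\quad\text{for every word }w\text{ in }\widehat A,\Lambda\text{ of odd length at most }2l-1.\tag{11}$$

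Let $U_j$ and $W_j$ be the spans of $w\mathbf 1$ and $bw$, respectively, over words of length $j,j-2,\dots$. By (11), $W_1$ annihilates $U_{2l-2}$ and $W_2$ annihilates $U_{2l-3}$.

**Dimensions.** With componentwise powers, $U_2$ contains $\mathbf 1$, $c^2-c$ and $q=Ac-c^2/2$. These vectors are independent. Indeed, the last two vanish in the first component, $b(c^2-c)=-\frac16$ while $bq=0$, and $q_2=-a_{21}^2/2\ne0$.

For even $j\le2l-2$, the inclusion $U_j\subset U_{j+2}$ is strict. Otherwise $U_j$ would be invariant under $\widehat A^2$, and (11) would give $b\widehat A^n\mathbf 1=0$ for all odd $n$. Then $\Gamma_h$ would be odd in $h$ on linear equations. This would force $R(z)R(-z)=1$, which is impossible for a nonconstant polynomial.

Since $\widehat A$ is invertible, we also have $\dim U_{j+1}\ge\dim U_j$. Hence $\dim U_{2l-2}\ge s-1$ and $\dim U_{2l-3}\ge s-2$. It follows that
$$\dim W_1\le1,\qquad\dim W_2\le2.$$

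**The last two stages.** The order conditions give $b\Lambda\nu=\frac1{12}$ and $b\widehat A\nu=-\frac1{12}$. As $\dim W_1\le1$, we get $b\widehat A=-b\Lambda$, that is, $(bA)_i=b_i(\frac12-\nu_i)$. The last two components give

$$\nu_s=\tfrac12,\qquad b_{s-1}(\tfrac12-\nu_{s-1})=b_sa_{s,s-1}\ne0.\tag{12}$$

The rows $b$ and $b\Lambda^2$ are independent, because their last entries have ratio $\frac14$ and their sums have ratio $\frac1{12}$. They therefore span $W_2$. This space contains $b\Lambda\widehat A=b\Lambda A$, so $b\Lambda A=\alpha b+\beta b\Lambda^2$ for some $\alpha,\beta$.

The last component gives $\alpha+\beta/4=0$, and multiplication by $\mathbf 1$ gives $\alpha+\beta/12=\frac1{12}$. Thus $\alpha=\frac18$ and $\beta=-\frac12$. Component $s-1$ now reads
$$\tfrac12b_sa_{s,s-1}=\tfrac12b_{s-1}(\tfrac12-\nu_{s-1})(\tfrac12+\nu_{s-1}).$$
Dividing by the nonzero quantity in (12) gives $\nu_{s-1}=\frac12$, which contradicts (12). Hence $s\ge l+3$. ∎

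## Appendix D. Order and Reversibility on Homogeneous Spaces

**Proof of Proposition 3.6.** For $(y,W)\in\mathcal M\times\mathfrak g$, put $y^\pm=\exp(\pm W/2)\cdot y$. Both $(y^-,W)$ and $(y^+,W)$ parametrise this space globally. Define two vector fields by
$$P:\quad \dot y^-=0,\ \ \dot W=\xi(y^-),\qquad\qquad Q:\quad\dot y^+=0,\ \ \dot W=-\xi(y^+).$$

The involution $\sigma(y,W)=(y,-W)$ exchanges $P$ and $Q$, so it commutes with the flow of $P+Q$. At $W=0$, the $W$-components of $P$ and $Q$ cancel, and each $y$-component is half the vector field generated by $\xi$. Thus $\{W=0\}$ is invariant under $P+Q$ and carries the original flow.

Let $S_h$ be the splitting with coefficients $\gamma$, starting with $P$. Start from $(y,0)$. By induction, after $l$ flows we have $W=(-1)^{l-1}V_l$, and the point held fixed by the last flow is $K_{l-1}$. Hence
$$S_h(y,0)=(y_1,W_1),\qquad y_1=\Phi_h(y).$$
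Since the splitting has order $r$, so does $\Phi$, and $W_1=O(h^{r+1})$.

Palindromy gives $S_h^{-1}=S_{-h}$ for odd $s$, and $S_h^{-1}=\sigma S_{-h}\sigma$ for even $s$. Let $g_h(W)$ be the $\mathcal M$-component of $S_{-h}(y_1,W)$. Then
$$g_h\big((-1)^{s-1}W_1\big)=y,\qquad g_h(0)=\Phi_{-h}(y_1).$$

The corresponding component of the exact flow of $P+Q$ is even in $W$. It differs from $g_h$ by $O(h^{r+1})$ in $C^1$, so $Dg_h(0)=O(h^{r+1})$. Taylor's theorem gives
$$|\Phi_{-h}(\Phi_h(y))-y|=O\big(h^{r+1}|W_1|+|W_1|^2\big)=O(h^{2r+2}).\qquad∎$$
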